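# On eigenvalue saturation in Lyapunov-based quantum gate generation: a hidden Lyapunov function and its traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reference Input Generation Algorithm (RIGA) avoids the critical and singular points of its Lyapunov function by saturating the eigenphases of the gate error at every step. This paper asks what the saturated algorithm minimizes, and whether the saturation is safe. For full gates and every feedback gain, it is shown to be monotonic for a Huber function of the eigenphases. For a periodic seed obeying a rank condition and a long enough horizon, it converges globally. At the usual saturation level, this holds for full gates with the Cayley Lyapunov function and for encoded gates of dimension at most six. The main result shows that the Huber function has traps. Consider a chain of $N$ qubits with unbounded local controls, coupling $J_0$ and horizon $T_f$, where $N\ge e^{C(1+J_0T_f)}$. For every attainable full gate, there is an open set of seeds from which the fidelity never exceeds $e^{-N^{1/3}}$. The same holds for any continuous descent of the Cayley function or of the squared geodesic distance, although neither has a spurious local minimum on the unitary group. The proof combines the Lieb–Robinson bound with the parity of an eigenvalue multiplicity.

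## 1 Introduction

Iterative methods for quantum gate generation decrease some measure of the gate error, and their success depends on the choice of this measure. The usual trace fidelity has saddle points on the unitary group. Two functions without this defect have been proposed: the squared norm of the Cayley transform [3] and the squared geodesic distance [5]. A variant of the latter is used in the recent optimizer of [6]. The former is the Lyapunov function of RIGA [2], which Pereira da Silva and Rouchon [1] extended to encoded gates by means of a partial trace function.

RIGA must keep the eigenvalues of the error away from $-1$, and [1] gives two strategies for this. The first one, which is the implemented one, clips the eigenphases to $[-\pi/4,\pi/4]$ at each step. According to [1, Section 4], monotonicity is lost in the clipped steps, and no convergence proof is available. The second one moves the goal along a precomputed geodesic. The global convergence results of [1, 2] concern the second strategy and long horizons.

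The model is the closed quantum system

$$\dot X(t)=\Big(S_0+\sum_{k=1}^m u_k(t)S_k\Big)X(t),\qquad X(0)=I, \tag{1}$$

where $X\in \mathrm U(n)$ and $S_k=-\mathrm iH_k\in\mathfrak u(n)$. Its final propagator $X(T_f)$ is denoted by $\mathcal X(u)$. The map $\mathcal X$ is continuous on $L^1([0,T_f],\mathbb R^m)$.

**Problem 1.** Let $E$ and $F$ be $n\times\bar n$ matrices with orthonormal columns. Find an input for which the *fidelity* $|\mathrm{trace}(F^\dagger\mathcal X(u)E)|^2/\bar n^2$ is as close to one as required.

The gate is *encoded* if $\bar n<n$ and *full* if $\bar n=n$. In the full case one puts $X_{goal}=FE^\dagger$.

The question studied here is which function the saturated algorithm really minimizes, and whether that function can hold it away from an attainable gate. For full gates, the function is a Huber function of the eigenphases (Theorem 1). For a fixed system and a regular periodic seed, saturation does no harm when the horizon is long (Theorem 2, which also covers encoded gates with $\bar n\le 6$). On a long qubit chain with a fixed horizon, the Huber function has traps at which the error is close to a cube root of the identity. So do the Cayley and geodesic functions (Theorem 3). The second strategy is not a remedy. On long chains it fails from all seeds that are wrong on a fixed fraction of the qubits, for horizons up to a small multiple of $N/J_0$ (Theorem 4).

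Traps are known in other settings. The examples of [7, 8] rest on singular controls of particular systems. The root-of-unity traps on $\mathrm{SU}(n)$ found in [8] are scalar matrices and have fidelity one, unlike those below. For parameterized circuits, poor local minima were established in [9] and [10, Section 10]. The closest idea is that of [11], where a local minimum optimizes one term of a cost while the other terms stay on a plateau. That work obtains approximate minima under concentration assumptions, and conjectures exact ones. Here the terms are Fourier modes of the cost, and an integer invariant forces the remaining modes to be small throughout the trap. The result therefore holds for unconstrained inputs, for every nearest-neighbour drift and for every attainable full gate. The author knows of no earlier trapping theorem of this kind.

Section 2 recalls RIGA, Section 3 states the results, and Section 4 gives two examples. Conclusions are drawn in Section 5. The proofs are in the Appendices.

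## 2 RIGA and its two strategies

Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_\infty$ the operator norm and $\|\cdot\|_1$ the trace norm. One writes $\tau=\mathrm{trace}/n$ and $\|\cdot\|_\tau=\|\cdot\|/\sqrt n$. If $X\in\mathrm U(n)$ has eigenphases $\theta_i\in(-\pi,\pi]$ and $h$ is a function on the circle, then

$$\Phi_h(X)=\sum_{i=1}^n h(\theta_i).$$

### 2.1 The Lyapunov functions and the closed loop system

The Lyapunov function $\mathcal V$ is one of the two used in [1]:

- the *partial trace function* $\mathcal V_E(X)=\|(X-I)E\|^2$, which for full gates is $\Phi_v$ with $v(\theta)=2-2\cos\theta$;
- for full gates only, the *Cayley function* $\mathcal V_C=\Phi_v$ with $v(\theta)=\tan^2(\theta/2)$.

RIGA starts from a continuous seed $u^0$. Let $X^\ell(t)$ be the solution of (1) for the input $u^\ell$, and let $X_f^\ell=X^\ell(T_f)$. Step $\ell$ selects a goal matrix $G_\ell$ and forms the reference

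$$\overline X(t)=X^{\ell-1}(t)\,(X_f^{\ell-1})^\dagger G_\ell .$$

It then integrates (1) with $u^\ell=u^{\ell-1}+\widetilde u$. For a gain $K>0$, the feedback is

$$\widetilde u_k=-K\,\nabla_{\widetilde X}\mathcal V\cdot(\widetilde S_k\widetilde X),\qquad \widetilde X=\overline X^\dagger X^\ell,\qquad \widetilde S_k=\overline X^\dagger S_k\overline X .$$

It follows that

$$\dot{\widetilde X}=\sum_k\widetilde u_k\widetilde S_k\widetilde X,\qquad \frac{d}{dt}\mathcal V(\widetilde X)=-\frac{|\widetilde u|^2}{K}. \tag{2}$$

All integrations are taken to be exact.

### 2.2 Choice of the goal matrix

For a full gate let $\mathcal G=\{X_{goal}\}$. For an encoded gate let $\mathcal G$ be the set of unitary $G$ with $GE=e^{\mathrm i\phi}F$, where $\phi$ is either free or fixed to zero. Put $\delta(X)=\min_{G\in\mathcal G}\|X-G\|$.

**First strategy** [1, Section 4.2]. Fix a saturation level $a\in(0,\pi/4]$; the value in [1] is $\pi/4$. Let $G^*$ be a point of $\mathcal G$ nearest to $X_f^{\ell-1}$, and let $R=(X_f^{\ell-1})^\dagger G^*$. Clip the eigenphases of $R$ to $[-a,a]$, call the result $R^{sat}$, and take $G_\ell=X_f^{\ell-1}R^{sat}$. Then $\widetilde X(0)=(R^{sat})^\dagger$.

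**Second strategy** [1, Appendix F], for full gates. Let $R_0=(X_f^0)^\dagger X_{goal}$, and let $R_0^s$ be its principal powers. The goals are $G_\ell=X_f^0R_0^{s_\ell}$, where $0\le s_1\le s_2\le\dots\le1$. Each $s_\ell$ is chosen so that $\mathcal V(G_\ell^\dagger X_f^{\ell-1})\le\beta$, for a fixed threshold $\beta$. No other feature of the switching policy is used below.

## 3 Main results

### 3.1 Is there a Lyapunov function for the saturated steps?

For either function $v$ above, let $\mu=v'(a)$ and define

$$v_a(\theta)=\begin{cases}v(\theta),&|\theta|\le a,\\ v(a)+\mu(|\theta|-a),&a\le|\theta|\le\pi .\end{cases}$$

This is Huber's construction [12], carried out on the circle. Let $u^{\ell,t}$ be the input that equals $u^\ell$ on $[0,t]$ and $u^{\ell-1}$ on $(t,T_f]$. As $t$ varies, it describes an $L^1$-continuous path from $u^{\ell-1}$ to $u^\ell$.

**Theorem 1.** *Consider a full gate and the first strategy, with either Lyapunov function. For every gain, horizon, seed, step $\ell$ and time $t\in[0,T_f]$,*

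$$\Phi_{v_a}\big(X_{goal}^\dagger\mathcal X(u^{\ell,t})\big)\le\Phi_{v_a}\big(X_{goal}^\dagger X_f^{\ell-1}\big)-\frac1K\int_0^t|u^\ell-u^{\ell-1}|^2\,ds .$$

**Proof.** See Appendix A. □

Thus the saturated steps are monotonic for $\Phi_{v_a}$, which agrees with $\mathcal V$ near the identity.

### 3.2 Convergence for long horizons

**Definition 1.** A continuous $T$-periodic seed is *regular* if the matrices $X^0(t)^\dagger S_kX^0(t)$, for $0\le t\le T$ and $1\le k\le m$, span $\mathfrak u(n)$.

This is the rank condition that the random harmonic seeds of [1, 3, 4] are designed to satisfy.

**Theorem 2.** *Fix the system, a regular periodic seed, the gain and the level $a$. Use the first strategy, either with $\mathcal V_C$ for a full gate, or with $\mathcal V_E$ under the condition $\bar n(1-\cos a)<2$. There exist $C,\gamma,T^*>0$, independent of $F$, with the following property. For $T_f\ge T^*$, the number $\varepsilon=Ce^{-\gamma T_f}$ is less than $1-\cos(a/2)$, and the distances $\delta_\ell=\delta(X_f^\ell)$ and the inputs obey:*

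*(a) $\delta_\ell\le(\cos(a/2)+\varepsilon)\,\delta_{\ell-1}$ for all $\ell\ge1$;*

*(b) $\delta_\ell\le\varepsilon\,\delta_{\ell-1}$ whenever $\delta_{\ell-1}\le2\sin(a/2)$;*

*(c) the inputs $u^\ell$ converge uniformly to an input that generates the gate exactly.*

**Proof.** See Appendix B. □

For $a=\pi/4$ the condition on $\bar n$ reads $\bar n\le6$. The encoded examples of [1] have $\bar n\le4$.

### 3.3 Traps on a chain of qubits

From now on $n=2^N$ with $N\ge2$, the gate is full, and the Hamiltonian is

$$H(t)=\sum_{j=1}^{N-1}H_{j,j+1}+\sum_{j=1}^N\big(u_{x,j}(t)\sigma_x^{(j)}+u_{y,j}(t)\sigma_y^{(j)}\big)+u_g(t)I. \tag{3}$$

Here $H_{j,j+1}$ is any Hermitian operator on qubits $j$ and $j+1$ with $\|H_{j,j+1}\|_\infty\le J_0$. No bound is imposed on the amplitude or the bandwidth of the inputs. A gate is *attainable* if it lies in the closure of the image of $\mathcal X$, that is, if Problem 1 can be solved to any precision at the given horizon. The fidelity of an input is $|\tau(X_{goal}^\dagger\mathcal X(u))|^2$.

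**Theorem 3.** *Let $q$ be an odd prime. Let $h$ be an even function on the circle, possibly taking the value $+\infty$, that is of class $C^2$ near the points $2\pi j/q$ and obeys*

$$\sum_{j=0}^{q-1}h''(2\pi j/q)>0. \tag{4}$$

*There is a constant $C$, depending only on $h$ and $q$, such that the following holds for every chain (3) with $N\ge e^{C(1+J_0T_f)}$ and every attainable $X_{goal}$. Put*

$$W=\mathrm{diag}(1,e^{2\pi\mathrm i/q})^{\otimes N},\qquad \mathcal O=\{u:\|X_{goal}^\dagger\mathcal X(u)-W\|_\infty<N^{-3}\},$$

*and let $\Omega(u)=\Phi_h(X_{goal}^\dagger\mathcal X(u))/n$. Then:*

*(a) $\mathcal O$ is a nonempty open subset of $L^1$;*

*(b) if $(u_s)_{s\in[0,1]}$ is an $L^1$-continuous path with $u_0\in\mathcal O$ and $\Omega(u_s)\le\Omega(u_0)+N^{-5}$ for all $s$, then every $u_s$ has fidelity at most $e^{-N^{1/3}}$.*

**Proof.** See Appendix D. □

Condition (4) holds for every odd prime when $h=\tan^2(\theta/2)$ (the Cayley function) or $h=\theta^2$ (the squared geodesic distance). It holds with $q=3$ for both Huber functions, since $v_a''(0)>0$ and $v_a''(\pm2\pi/3)=0$.

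**Corollary 1.** *Under the assumptions of Theorem 3 with $h=v_a$ and $q=3$, run RIGA with the first strategy from any seed in $\mathcal O$. For every gain, the fidelity is at most $e^{-N^{1/3}}$ at all steps.*

**Proof.** Concatenate the paths $t\mapsto u^{\ell,t}$. By Theorem 1, the cost never exceeds its initial value along the resulting path, so Theorem 3 applies. □

**Remark 1.** Since $\mathcal O$ is open, it contains smooth seeds, and a genericity assumption on the seed cannot exclude it. The corollary needs only that $\mathcal V(\widetilde X(t))$ be nonincreasing within each step. It therefore also holds with a window function, or with a saturation of the feedback that preserves its sign.

**Remark 2.** The barrier is created by the cost function. The errors $\mathrm{diag}(1,e^{\mathrm is})^{\otimes N}$ are all attainable, and their fidelity $\cos^{2N}(s/2)$ increases to one as $s$ decreases from $2\pi/q$ to $0$. For the unsaturated trace function $2-2\cos\theta$, the sum in (4) vanishes. It is the saturation that makes this sum positive.

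### 3.4 The second strategy on a chain of qubits

Let $\mathcal P_j$ be the set of the three Pauli operators on qubit $j$. For a matrix $Z$ define

$$\mathcal D_jZ=\frac14\Big(Z+\sum_{P\in\mathcal P_j}PZP\Big),\qquad \mathrm{Inf}_j(Z)=\|Z-\mathcal D_jZ\|_\tau^2=\frac18\sum_{P\in\mathcal P_j}\|[Z,P]\|_\tau^2 .$$

The map $\mathcal D_j$ is the orthogonal projection onto the operators that act trivially on qubit $j$. The sum $\mathrm{Inf}(Z)=\sum_j\mathrm{Inf}_j(Z)$ is the total influence of [13]. For a unitary $Y$ it measures the number of qubits on which $Y$ acts, and

$$0\le1-\mathrm{Inf}_j(Y)=\frac14\Big(1+\sum_{P\in\mathcal P_j}\tau(YPY^\dagger P)\Big). \tag{5}$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. Run RIGA on (3) with the second strategy, either Lyapunov function, any gain and an attainable goal. If*

$$\beta\le\frac{2^N}{CN}\qquad\text{and}\qquad\mathrm{Inf}(R_0)\ge C\,(J_0T_f+\ln N),$$

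*then, at all steps, $s_\ell<1/3$ and the fidelity is less than $1/16$.*

**Proof.** See Appendix E. □

## 4 Examples

### 4.1 The Hadamard gate on $N$ coupled qubits

The benchmark of [1, Section 3.3], taken from [14], is the controllable chain with $H_{j,j+1}=J_0\sigma_z^{(j)}\sigma_z^{(j+1)}$. Its goal is the tensor product of $N$ Hadamard gates. This goal is attainable at every horizon, because fast $\pi$-pulses on every second qubit cancel the coupling. Hence, for each $T_f$, Corollary 1 applies to all sufficiently long chains.

For the second strategy, take any seed with $\int_0^{T_f}(u_{x,j}^2+u_{y,j}^2)^{1/2}dt\le1/4$ for all $j$. The drift commutes with $\sigma_z^{(j)}$, so $\|[X_f^0,\sigma_z^{(j)}]\|_\infty\le1/2$. The Hadamard gate exchanges $\sigma_x$ and $\sigma_z$. Therefore $\tau(R_0PR_0^\dagger P)\le1/2$ for $P=\sigma_x^{(j)}$ and $P=\sigma_z^{(j)}$, and (5) gives $\mathrm{Inf}(R_0)\ge N/4$. By Theorem 4, for fixed $\beta$ and large $N$, the second strategy fails from all these seeds whenever $J_0T_f\le N/(8C)$.

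### 4.2 Five weakly coupled qubits

For weak coupling, a trap is already present in a short chain.

**Proposition 1.** *Let $N=5$ and let $X_{goal}$ be a product of one-qubit gates. Use the first strategy with $\mathcal V_C$ and $a=\pi/4$. If $J_0T_f$ is small enough, there is a nonempty open set of seeds from which, for every gain, the fidelity stays below $10^{-3}$.*

**Proof.** See Appendix F. □

## 5 Conclusions

For full gates, eigenvalue saturation makes RIGA a descent method for a Huber function. Under the assumptions of Theorem 2, the saturated algorithm converges globally. However, the absence of spurious minima on $\mathrm U(n)$ does not protect a cost function on a long chain. Locality and parity keep the eigenvalues of the error almost equally shared among the $q$-th roots of unity. The descent then sees essentially only the Fourier modes of the cost whose frequency is divisible by $q$.

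Theorem 3 requires $J_0T_f=O(\ln N)$, and it does not estimate the probability that a random seed is trapped. It does not cover the experiments of [1], in which $N\le10$ and $T_f$ grows linearly with $N$. Convergence of the first strategy for encoded gates with $\bar n\ge7$ and $a=\pi/4$ is also left open.

## A Proof of Theorem 1

**Lemma 1.** *If $h$ is $\mu$-Lipschitz on the circle, $X$ is unitary and $B$ is Hermitian, then $\Phi_h(e^{\mathrm iB}X)\le\Phi_h(X)+\mu\|B\|_1$.*

**Proof.** The Fejér means of $h$ are $\mu$-Lipschitz and converge uniformly, so one may assume that $h$ is a trigonometric polynomial. For $X_s=e^{\mathrm isB}X$ and $k\in\mathbb Z$, the derivative of $\mathrm{trace}(X_s^k)$ is $\mathrm ik\,\mathrm{trace}(BX_s^k)$. Hence the derivative of $\Phi_h(X_s)$ is $\mathrm{trace}(B\,h'(X_s))$, where $h'$ is applied to the eigenphases. This is at most $\mu\|B\|_1$. □

The function $v_a$ is $\mu$-Lipschitz on the circle, and $v_a\le v$. For the Cayley function, the inequality follows from convexity. For $v=2-2\cos\theta$, the difference $v-v_a$ increases on $[a,\pi-a]$ and decreases on $[\pi-a,\pi]$. Its value at $\pi$ is $2(1+\cos a-(\pi-a)\sin a)$, which decreases with $a$ and exceeds $0.08$ at $a=\pi/4$.

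Let $\theta_i$ be the eigenphases of $R$ in step $\ell$. Then $R^\dagger R^{sat}=e^{\mathrm iB}$ with $\|B\|_1=\sum_i\max(|\theta_i|-a,0)$. By the definition of $v_a$,

$$\Phi_{v_a}(X_{goal}^\dagger X_f^{\ell-1})=\Phi_{v_a}(R^\dagger)=\mathcal V(\widetilde X(0))+\mu\|B\|_1. \tag{6}$$

One has $\mathcal X(u^{\ell,t})=X_f^{\ell-1}X^{\ell-1}(t)^\dagger X^\ell(t)$ and $\widetilde X(t)=(R^{sat})^\dagger X^{\ell-1}(t)^\dagger X^\ell(t)$. Thus $X_{goal}^\dagger\mathcal X(u^{\ell,t})=e^{\mathrm iB}\widetilde X(t)$. Lemma 1 and $v_a\le v$ give

$$\Phi_{v_a}\big(X_{goal}^\dagger\mathcal X(u^{\ell,t})\big)\le\mathcal V(\widetilde X(t))+\mu\|B\|_1 .$$

Subtracting (6) and using (2) proves the theorem. □

## B Proof of Theorem 2

Put $c=n\tan^2(a/2)$ for $\mathcal V_C$, and $c=2\bar n(1-\cos a)<4$ for $\mathcal V_E$. In every step $\mathcal V(\widetilde X(0))\le c$, so $\widetilde X(t)$ stays in the compact set $\{\mathcal V\le c\}$. No constant in this appendix depends on $T_f$, $\ell$ or $F$.

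### B.1 Uniform attraction over one period

The next lemma is a uniform version of the attraction property of [1, Appendix G]. Its proof is the persistence of excitation argument of adaptive control [15].

**Lemma 2.** *There exist $\varrho>0$ and $\lambda\in(0,1)$ with the following property. If $J=[jT,(j+1)T]\subset[0,T_f]$ with $j\in\mathbb N$, and $\|u^{\ell-1}-u^0\|_{L^2(J)}\le\varrho$, then in step $\ell$*

$$\mathcal V\big(\widetilde X((j+1)T)\big)\le\lambda^2\,\mathcal V\big(\widetilde X(jT)\big).$$

**Proof.** Define $g(X)\in\mathfrak u(n)$ by $\nabla_X\mathcal V\cdot(SX)=\langle g(X),S\rangle$ for $S\in\mathfrak u(n)$, with the Frobenius inner product. On $\{\mathcal V\le c\}$ the map $g$ is Lipschitz, and there are $c_1,c_2>0$ such that

$$c_1\mathcal V\le\|g\|^2\le c_2\mathcal V. \tag{7}$$

For $\mathcal V_C$, this follows from $\|g\|^2=\sum_iv'(\theta_i)^2$ and $v'^2=v(1+v)^2$. For $\mathcal V_E$ one has $g=(X-I)EE^\dagger-EE^\dagger(X-I)^\dagger$, which gives the upper bound. Let $A=E^\dagger XE$, and let $b_i\le1$ be the eigenvalues of its Hermitian part. Then $\mathcal V_E=2\sum_i(1-b_i)$, so $b_i\ge1-c/2$, and

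$$\|g\|^2=2\bar n-2\Re\,\mathrm{trace}(A^2)\ge2\sum_i(1-b_i^2)\ge(2-c/2)\,\mathcal V_E .$$

If $u^{\ell-1}=u^0$ on $J$, then $\overline X(jT+t)=X^0(t)\overline X(jT)$. Conjugation by $\overline X(jT)$ is an isometry, so regularity gives $c_3>0$ such that

$$\sum_k\int_J\langle S,\widetilde S_k(t)\rangle^2dt\ge2c_3\|S\|^2\qquad\text{for all }S\in\mathfrak u(n).$$

By continuous dependence on the input, the same bound holds with $c_3$ in place of $2c_3$ under the hypothesis of the lemma, for a small enough $\varrho$.

Take $S=g(\widetilde X(jT))$. By (2), $\|\widetilde X(t)-\widetilde X(jT)\|$ is at most a constant times $\|\widetilde u\|_{L^2(J)}$ on $J$. Hence

$$|\langle S,\widetilde S_k(t)\rangle|\le|\widetilde u_k(t)|/K+c_4\|\widetilde u\|_{L^2(J)} .$$

Squaring, integrating and using (7) gives $\mathcal V(\widetilde X(jT))\le c_5\|\widetilde u\|_{L^2(J)}^2$. By (2), the decrease of $\mathcal V$ over $J$ is $\|\widetilde u\|_{L^2(J)}^2/K$. It is therefore at least a fixed fraction of $\mathcal V(\widetilde X(jT))$. □

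### B.2 The induction

First, there is a constant $C_0$ such that

$$\delta(GX)\le\delta(G)+C_0\sqrt{\mathcal V(X)}\qquad\text{for all unitary }G,X. \tag{8}$$

For $\mathcal V_C$, this follows from $\|X-I\|^2\le4\mathcal V_C(X)$. For $\mathcal V_E$, the map $U\mapsto UE$ is a submersion onto the compact manifold of orthonormal frames. So there is a unitary $U$ with $UE=XE$ and $\|U-I\|\le C_0\|XE-E\|$. The set $\mathcal G$ is invariant under right multiplication by the unitaries that fix $E$. Hence $\delta(GX)=\delta(GU)\le\delta(G)+\|U-I\|$.

Next, $\delta_{\ell-1}=\|R-I\|$, and $\sin\frac{\theta-a}2\le\cos\frac a2\,\sin\frac\theta2$ for $a\le\theta\le\pi$. It follows that

$$\delta(G_\ell)\le\|R^{sat}-R\|\le\cos(a/2)\,\delta_{\ell-1},\qquad \mathcal V(\widetilde X(0))\le\|R^{sat}-I\|^2\le\delta_{\ell-1}^2. \tag{9}$$

By (2) and (9), $\|u^\ell-u^{\ell-1}\|_{L^2}\le\sqrt K\,\delta_{\ell-1}$.

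Define

$$\kappa=\frac{1+\cos(a/2)}2,\qquad M=\frac{2\sqrt{Kn}}{1-\kappa},\qquad \varepsilon=C_0\,\lambda^{T_f/T-1-M^2/\varrho^2},$$

and choose $T^*$ so that $\varepsilon\le\kappa-\cos(a/2)$ for $T_f\ge T^*$.

Assume that $\delta_i\le\kappa^i\delta_0$ for $i<\ell$. Since $\delta_0\le2\sqrt n$, one has $\|u^{\ell-1}-u^0\|_{L^2}\le M$. The hypothesis of Lemma 2 therefore fails on at most $M^2/\varrho^2$ periods. As $\mathcal V(\widetilde X)$ never increases, $C_0\sqrt{\mathcal V(\widetilde X(T_f))}\le\varepsilon\delta_{\ell-1}$. Since $X_f^\ell=G_\ell\widetilde X(T_f)$, inequality (8) yields

$$\delta_\ell\le\delta(G_\ell)+\varepsilon\,\delta_{\ell-1}.$$

With (9), this proves (a) and completes the induction. If $\delta_{\ell-1}\le2\sin(a/2)$, no eigenphase is clipped and $\delta(G_\ell)=0$, which proves (b). Finally, by (7) and (9), $\sup_t|u^\ell-u^{\ell-1}|$ is at most a constant times $\delta_{\ell-1}$. This is summable, and (c) follows. □

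## C Some properties of the propagators of a chain

Consider time-dependent Hamiltonians made of arbitrary one-qubit terms and of nearest-neighbour terms with $\int\max_j\|H_{j,j+1}(t)\|_\infty\,dt\le r$. Let $\mathcal Q_r$ be the closure of the set of their propagators. Then $\mathcal Q_r^\dagger=\mathcal Q_r$ and $\mathcal Q_r\mathcal Q_s\subset\mathcal Q_{r+s}$. If $r=J_0T_f$ and the goal is attainable, every error $X_{goal}^\dagger\mathcal X(u)$ lies in $\mathcal Q_{2r}$.

The Lieb–Robinson bound [16] is used in its time-dependent form [17, Theorem 3.1], in which one-qubit terms do not affect the constants. It gives an absolute constant $c_0>0$ with the following property. If $Y\in\mathcal Q_r$, $P\in\mathcal P_j$, and $B$ acts on the qubits at distance greater than $d$ from $j$, then

$$\|[YPY^\dagger,B]\|_\infty\le e^{c_0(1+r)-d}\,\|B\|_\infty .$$

Let $\mathcal A_{j,d}Z$ be the Haar average of $UZU^\dagger$ over the unitaries $U$ acting on those distant qubits. The operator $\mathcal A_{j,d}Z$ acts only on the qubits $j-d,\dots,j+d$, and $\mathcal A_{j,d}$ contracts both $\|\cdot\|_\infty$ and $\|\cdot\|_\tau$. For $\Lambda\ge1$, call a unitary $Y$ *$\Lambda$-local* if

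$$\|YPY^\dagger-\mathcal A_{j,d}(YPY^\dagger)\|_\infty\le\Lambda e^{-d} \tag{10}$$

for all $j$, all $P\in\mathcal P_j$ and all integers $d\ge0$. Averaging the commutator bound, as in [18], shows that every $Y\in\mathcal Q_r$ is $e^{c_0(1+r)}$-local.

The first lemma says that a local unitary cannot move one eigenvalue far from $1$ unless it moves many.

**Lemma 3.** *If $Y$ is $\Lambda$-local and $P\in\mathcal P_j$, then*

*(a) $\|[Y,P]\|_\infty^2\le16\Lambda\,\|[Y,P]\|_\tau$;*

*(b) $\|Y-I\|_\infty^2\le64N^2\Lambda\,\|Y-I\|_\tau$.*

**Proof.** (a) The operator $\Delta=YPY^\dagger-P$ has the same norms as $[Y,P]$. Assume that $s=\|\Delta\|_\infty$ is nonzero. Since $s\le2$, the integer $d=\lceil\ln(2\Lambda/s)\rceil$ is nonnegative. The operator $\mathcal A_{j,d}\Delta$ acts on at most $2d+1$ qubits, so (10) gives

$$\frac s2\le\|\mathcal A_{j,d}\Delta\|_\infty\le2^{d+1}\|\Delta\|_\tau\le\frac{8\Lambda}s\|\Delta\|_\tau .$$

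(b) Let $x=\|Y-I\|_\tau\le2$. Then $\|[Y,P]\|_\tau\le2x$, and (a) gives $\|Y-\mathcal D_jY\|_\infty\le\sqrt{32\Lambda x}$. The maps $\mathcal D_j$ contract the operator norm, and $\mathcal D_1\cdots\mathcal D_NY=\tau(Y)I$. By telescoping, and since $|\tau(Y)-1|\le x$,

$$\|Y-I\|_\infty\le N\sqrt{32\Lambda x}+x\le8N\sqrt{\Lambda x}.\qquad\square$$

The second lemma says that a local unitary acting on many qubits has a small trace.

**Lemma 4.** *If $Y$ is $\Lambda$-local, then for every integer $d\ge0$,*

$$|\tau(Y)|^2\le\exp\Big(-\frac{\mathrm{Inf}(Y)}{2d+1}\Big)+N\Lambda e^{-d}.$$

**Proof.** Choose a residue class $\mathcal S$ of qubits modulo $2d+1$ for which $\sum_{j\in\mathcal S}\mathrm{Inf}_j(Y)\ge\mathrm{Inf}(Y)/(2d+1)$. The map $\mathcal D=\prod_{j\in\mathcal S}\mathcal D_j$ is a trace-preserving orthogonal projection. Therefore

$$|\tau(Y)|^2\le\|\mathcal DY\|_\tau^2=\tau(Y^\dagger\mathcal DY)=\mathbb E\,\tau(YPY^\dagger P).$$

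Here $P=\prod_{j\in\mathcal S}P_j$, and the $P_j$ are independent and uniform in $\{I\}\cup\mathcal P_j$.

In the product $YPY^\dagger=\prod_jYP_jY^\dagger$, replace each factor by $A_j=\mathcal A_{j,d}(YP_jY^\dagger)$. By (10), the total error in operator norm is at most $N\Lambda e^{-d}$. The intervals $[j-d,j+d]$, $j\in\mathcal S$, are disjoint, so

$$\tau\Big(\prod_jA_j\prod_jP_j\Big)=\prod_j\tau(A_jP_j)=\prod_j\tau(YP_jY^\dagger P_j).$$

By (5), the expectation of this product is $\prod_{j\in\mathcal S}(1-\mathrm{Inf}_j(Y))$. The result follows from $1-x\le e^{-x}$. □

The third lemma says that an isolated cluster with an odd number of eigenvalues forces a unitary to act on every qubit.

**Lemma 5.** *Let $f(z)=\sum_{k\in\mathbb Z}f_kz^k$ with $L=\sum_k|kf_k|<\infty$. Suppose that $Y$ is unitary and that $f(Y)$ is an orthogonal projector of odd rank. Then for every $j$ there is $P\in\mathcal P_j$ with $\|[Y,P]\|_\infty\ge1/(2L)$.*

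**Proof.** Put $\Pi=f(Y)$. Since $\|[Y^k,P]\|_\infty\le|k|\,\|[Y,P]\|_\infty$, one has $\|[\Pi,P]\|_\infty\le L\|[Y,P]\|_\infty$. If the claim fails at $j$, then $\|\Pi-\mathcal D_j\Pi\|_\infty<1/2$. By Weyl's inequality, the Hermitian matrix $\mathcal D_j\Pi$ then has exactly $\operatorname{rank}\Pi$ eigenvalues above $1/2$. But it acts trivially on qubit $j$, so all its eigenvalues have even multiplicity. This is a contradiction. □

## D Proof of Theorem 3

The idea is to split $h$ into a part of period $2\pi/q$ and a remainder. The periodic part builds a wall around the matrices that have the spectrum of $W$. Inside the wall, Lemmas 4 and 5 show that the remainder is too small to matter.

Put $r=J_0T_f$ and $\phi_j=2\pi j/q$. The symbols $c,c'$ denote positive constants that depend only on $h$ and $q$. By increasing $C$, one may assume that $N$ exceeds any constant of this kind.

### D.1 Proof of part (a)

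The set $\mathcal O$ is open because $\mathcal X$ is continuous. Choose $u$ with $\|\mathcal X(u)-X_{goal}\|_\infty<N^{-3}$. On $[0,\epsilon]$, replace $u$ by a pulse that would generate the product gate $W$ in the absence of drift. As $\epsilon\to0$, the final propagator tends to $\mathcal X(u)W$. So the modified input lies in $\mathcal O$ for small $\epsilon$.

### D.2 Splitting the cost

By Hermite interpolation, choose a real trigonometric polynomial $p$ that agrees with $h$ to second order at every $\phi_j$. Let $D\ge q$ be a bound for its degree. Write $p=p_0+p_1$, where

$$p_0(\theta)=\frac1q\sum_{j=0}^{q-1}p(\theta+\phi_j).$$

Then $p_1$ contains only frequencies that are not divisible by $q$. The function $p_0$ has period $2\pi/q$. One has $p_0'(0)=0$ because $h$ is even, and $p_0''(0)>0$ by (4).

Put $\bar h=p_0(0)$ and $b=p_0''(0)/(4q^2)$. Taylor's formula gives $\eta\in(0,\pi/(2qD))$ such that

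$$b\,|e^{\mathrm iq\theta}-1|^2\le h(\theta)-p_1(\theta)-\bar h\le3b\,|e^{\mathrm iq\theta}-1|^2 \tag{11}$$

whenever $\theta$ is within $\eta$ of some $\phi_j$.

### D.3 The remainder is small

Let $n_j$ be the multiplicity of $e^{\mathrm i\phi_j}$ in the spectrum of $W$. Then

$$\sum_jn_jz^j\equiv(1+z)^N\pmod{z^q-1}.$$

At least one $n_j$ is odd. Otherwise $z^q-1$ would divide $(1+z)^N$ over $\mathbb F_2$. This is impossible, because $q$ is odd and so $z^q-1$ has $q>1$ distinct roots in the algebraic closure of $\mathbb F_2$.

Let $\mathcal B$ be the set of $X\in\mathcal Q_{2r}$ that have, for each $j$, exactly $n_j$ eigenphases at distance at most $\eta$ from $\phi_j$. For $X\in\mathcal B$ and $|k|\le D$, the power $X^k$ lies in $\mathcal Q_{2Dr}$. It is therefore $\Lambda$-local with $\Lambda=e^{c_0(1+2Dr)}$. Taking $C\ge20Dc_0$ ensures that $\Lambda\le N^{1/10}$.

Suppose also that $q$ does not divide $k$. The eigenphases of $X^k$ then lie in the disjoint arcs of half-width $\pi/(2q)$ centred at the $\phi_j$. Since $q$ is prime, the numbers of eigenphases in these arcs are a permutation of the $n_j$. Thus one arc contains an odd number of them.

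Apply Lemma 5 to $X^k$, with a smooth $f$ equal to one on that arc and to zero on the others. The constant $L$ depends only on $q$. By Lemma 3(a), every qubit has a Pauli operator $P$ with $\|[X^k,P]\|_\tau\ge1/(64L^2\Lambda)$. Hence

$$\mathrm{Inf}(X^k)\ge cN/\Lambda^2\ge cN^{4/5}.$$

Lemma 4 with $d=\lceil N^{2/5}\rceil$ now gives, for large $N$,

$$|\tau(X^k)|\le e^{-N^{1/3}}\qquad(X\in\mathcal B,\ |k|\le D,\ q\nmid k). \tag{12}$$

In particular $|\Phi_{p_1}(X)|/n\le N^{-6}$ on $\mathcal B$. Averaging (11) over the eigenphases yields

$$b\,\|X^q-I\|_\tau^2-N^{-6}\le\frac{\Phi_h(X)}n-\bar h\le3b\,\|X^q-I\|_\tau^2+N^{-6}\qquad(X\in\mathcal B). \tag{13}$$

### D.4 Proof of part (b)

The errors $X_s=X_{goal}^\dagger\mathcal X(u_s)$ form a continuous path in $\mathcal Q_{2r}$.

Since $W$ is normal, the eigenvalues of every matrix on the segment from $W$ to $X_0$ lie within $N^{-3}$ of those of $W$. By continuity of eigenvalues, $X_0\in\mathcal B$, and all its eigenphases are at distance less than $\eta$ from the set $\{\phi_j\}$. Also $\|X_0^q-I\|_\infty\le qN^{-3}$, because $W^q=I$. By (13),

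$$\Omega(u_0)-\bar h\le(3bq^2+1)N^{-6}. \tag{14}$$

Suppose that the path leaves $\mathcal B$. Then there is a first $s$ at which some eigenphase is at distance exactly $\eta$ from $\{\phi_j\}$. No eigenphase has changed arcs up to that moment, so $X_s\in\mathcal B$. Moreover $\|X_s^q-I\|_\infty\ge2\sin(q\eta/2)$. Lemma 3(b), applied to $X_s^q$, gives

$$\|X_s^q-I\|_\tau\ge\frac{c}{N^2\Lambda}\ge cN^{-21/10}.$$

By (13) and (14),

$$\Omega(u_s)-\Omega(u_0)\ge c'N^{-21/5}-(3bq^2+2)N^{-6}>N^{-5}$$

for large $N$. This contradicts the hypothesis on the path. Hence $X_s\in\mathcal B$ for all $s$, and (12) with $k=1$ bounds the fidelity. □

## E Proof of Theorem 4

Put $r=J_0T_f$ and $\nu=\sqrt{\mathrm{Inf}}$. The function $\nu$ is a seminorm, and $\nu(Z)\le\sqrt N\,\|Z\|_\tau$. For unitary $Y,Z$ one has $\nu(Y^\dagger)=\nu(Y)$, and the Leibniz rule for commutators gives $\nu(YZ)\le\nu(Y)+\nu(Z)$.

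Apply Lemma 4 with $\Lambda=e^{c_0(1+2r)}$ and $d=\lceil\ln(32N\Lambda)\rceil$. Setting $A=\sqrt{(2d+1)\ln32}$, one obtains

$$Y\in\mathcal Q_{2r}\ \text{ and }\ |\tau(Y)|\ge1/4\quad\Longrightarrow\quad\nu(Y)\le A. \tag{15}$$

Here $A\ge1$, and $A^2$ is at most an absolute constant times $r+\ln N$. Put $\epsilon=\sqrt{4\beta/n}$. For large enough $C$, the hypotheses give $\nu(R_0)\ge4A$ and $\epsilon\sqrt N\le1/12$.

Let $Y_\ell=(X_f^0)^\dagger X_f^\ell\in\mathcal Q_{2r}$, and set $s_0=0$. Both Lyapunov functions obey $\|X-I\|^2\le4\mathcal V(X)$, and $\mathcal V(\widetilde X(t))\le\beta$ throughout each step. Hence $Y_{\ell-1}$ and $Y_\ell$ are both within $\epsilon$ of $R_0^{s_\ell}$ in the norm $\|\cdot\|_\tau$.

For $0\le s\le1/3$, the eigenphases of $R_0^s$ lie in $[-\pi/3,\pi/3]$, so $\Re\,\tau(R_0^s)\ge1/2$. By (15), every $Y_\ell$ within $3\epsilon$ of such a power has $\nu(Y_\ell)\le A$.

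Suppose that $\ell$ is the first step with $s_\ell\ge1/3$. Both $R_0^{s_{\ell-1}}$ and $R_0^{s_\ell}$ are within $\epsilon$ of $Y_{\ell-1}$, so they are within $2\epsilon$ of each other. Since $s\mapsto\|R_0^s-I\|_\tau$ is nondecreasing on $[0,1]$, the matrix $R_0^{1/3}$ is within $2\epsilon$ of $R_0^{s_{\ell-1}}$. It is thus within $3\epsilon$ of $Y_{\ell-1}$, and

$$\nu(R_0)\le3\,\nu(R_0^{1/3})\le3\big(A+3\epsilon\sqrt N\big)<4A .$$

This is a contradiction. Therefore $s_\ell<1/3$ and $\nu(Y_\ell)\le A$ for all $\ell$.

The error $X_{goal}^\dagger X_f^\ell=R_0^\dagger Y_\ell$ lies in $\mathcal Q_{2r}$, and $\nu(R_0^\dagger Y_\ell)\ge\nu(R_0)-\nu(Y_\ell)\ge3A$. By (15), its normalized trace has modulus less than $1/4$. □

## F Proof of Proposition 1

Let $\mathcal L$ be the compact group of products of five one-qubit gates, and write $\Phi=\Phi_{v_a}$. An element of $\mathcal L$ has eigenphases

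$$\phi+\sum_{j=1}^5s_j\Big(\frac{2\pi}3+\epsilon_j\Big),\qquad s\in\{\pm1\}^5 .$$

The parameters $(\phi,\epsilon)$ determine it up to conjugation in $\mathcal L$. Put $\Sigma=\sum_j\epsilon_j$ and $y_j=\Sigma-2\epsilon_j$. This change of variables is invertible, and $\sum_jy_j=3\Sigma$.

The ten eigenphases with $\sum_js_j=\pm3$ equal $\phi\pm y_j$ modulo $2\pi$. The eleven with $\sum_js_j\in\{1,-5\}$ equal $2\pi/3+\phi+s\cdot\epsilon$, and the numbers $s\cdot\epsilon$ add up to $2\Sigma-\Sigma=\Sigma$ over this group. The last eleven are obtained by changing $s$ into $-s$.

Suppose that the first ten lie in $(-\pi/4,\pi/4)$, and that the two other groups lie in $(\pi/4,\pi)$ and $(-\pi,-\pi/4)$ respectively. Then

$$\Phi=\text{const}+\sum_{j=1}^5\Big[v(y_j+\phi)+v(y_j-\phi)+\frac23\mu\,y_j\Big].$$

This expression is strictly convex in $(\phi,y)$. Its minimum is at $\phi=0$ and $y_j=y_*$, where $v'(y_*)=-\mu/3$. Since $\mu<0.49$ and $|v'(y)|\ge|y|/2$, one has $-0.33<y_*<0$. The eigenphases at this point are

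$$\pm y_*,\qquad\pm(2\pi+y_*)/3,\qquad\pm(2\pi-5y_*)/3,$$

and they lie in the required arcs. The fidelity there is $\cos^{10}((2\pi+y_*)/3)<2^{-10}$.

Let $\mathcal C$ be the conjugacy class of this point in $\mathcal L$, and let $\Phi_*$ be the value of $\Phi$ on $\mathcal C$. Distances are now taken in the operator norm. Choose $\varrho>0$ so small that the fidelity is below $10^{-3}$ within distance $\varrho$ of $\mathcal C$, and that $\Phi>\Phi_*$ at the points of $\mathcal L$ at distance exactly $\varrho$ from $\mathcal C$. By compactness, there is $\gamma>0$ such that $\Phi\ge\Phi_*+\gamma$ at every unitary matrix that is at distance $\varrho$ from $\mathcal C$ and within $\gamma$ of $\mathcal L$.

The drift has norm at most $4J_0$. Hence every error $X_{goal}^\dagger\mathcal X(u)$ is within $4J_0T_f$ of $\mathcal L$, and some errors are within $4J_0T_f$ of $\mathcal C$. For small $J_0T_f$, the seeds whose error is at distance less than $\varrho$ from $\mathcal C$ and has $\Phi<\Phi_*+\gamma$ thus form a nonempty open set. By Theorem 1, the continuous path of errors issued from such a seed never reaches distance $\varrho$ from $\mathcal C$. □
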